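# Learning Halfspaces with One Query per Instance: Logarithmic Query Complexity without Crowd Wisdom

Claude

*Autonomous unpublished manuscript*

## Abstract

We study efficient, distribution-independent learning of halfspaces from labels and pairwise comparisons under Massart noise. Zeng and Shen reach error $\epsilon$ with $\tilde O(d/\epsilon)$ comparisons by putting the same question to many independent workers. We remove this repetition and reduce the dependence on $1/\epsilon$ exponentially. Our polynomial-time algorithm uses each instance in at most one query. For Massart parameters $\alpha,\beta$ and constant confidence, it asks for $O(\alpha^{-2}\log\frac1\epsilon)$ labels and $\tilde O(\beta^{-2}d^2b^3\log\frac1\epsilon)$ comparisons, where $b$ is the logarithm of an inverse margin. A variant makes both counts independent of $\epsilon$. The method also applies when the crowd's consensus itself is wrong on a random fraction $\eta<\frac12$ of the instances.

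**Keywords:** PAC learning, Massart noise, pairwise comparisons, active learning

## 1 Introduction

Learning halfspaces under Massart noise is a basic problem in robust learning. Each label is correct with an unknown probability of at least $\frac12+\alpha$. For arbitrary distributions, efficient algorithms can bring the misclassification error close to the noise bound $\frac12-\alpha$ [Diakonikolas et al., 2019; Chen et al., 2020]. Approximating the target itself is intractable if Learning with Errors (LWE) is subexponentially hard [Diakonikolas et al., 2022].

Crowdsourcing avoids this obstacle by asking again. Building on Awasthi et al. [2017], Zeng and Shen [2020, Theorem 4] use $O(\alpha^{-2}\log^2m\log\log m)$ labels and $O(m/\beta^2)$ comparisons. Here $m=\tilde O(d/\epsilon)$ is the noiseless sample size and $\beta$ is the Massart parameter of the comparisons. Their algorithm requires majority votes on a single question to converge to the truth. This fails if an instance misleads every worker in the same way, as a blurred image might. Hopkins et al. [2020] allow persistent answers, but they compare each instance with many others and need those errors to be independent.

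This leaves two questions. *Can a halfspace be learned efficiently from $\mathrm{polylog}(1/\epsilon)$ queries when only the first answer involving an instance carries any guarantee? If so, can the cost remain quadratic in $1/\alpha$ and $1/\beta$?* We show that both are possible.

**Table 1.** Bounds at constant confidence, with $\nu=\min(\alpha,\beta)$ and $b$ as in Assumption 1.

| Work | Requirement on the crowd | Queries |
|---|---|---|
| Zeng and Shen [2020] | independent repetitions | $O(\alpha^{-2}\log^2m\log\log m)$ labels, $O(m/\beta^2)$ comparisons |
| Kane et al. [2017] with voting | independent repetitions | $\tilde O(\nu^{-2}db\log\frac1\epsilon)$ in total |
| Hopkins et al. [2020] | independence across all pairs | $\tilde O(\nu^{-10}db\log\frac1\epsilon)$ in total |
| Theorem 2(i) | one answer per instance | $O(\alpha^{-2}\log\frac1\epsilon)$ labels, $\tilde O(\beta^{-2}d^2b^3\log\frac1\epsilon)$ comparisons |
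| Theorem 2(ii) | one answer per instance | $\tilde O(\alpha^{-2}b)$ labels, $\tilde O(\beta^{-2}d^2b^3)$ comparisons |

### 1.1 Summary of contributions

Relative to the theorem of Zeng and Shen, we weaken the noise assumption, lower the label complexity, allow any confidence, and output a single halfspace. The comparison overhead, which is the number of comparisons divided by $m$, changes from $O_\beta(1)$ to $\tilde O_\beta(\epsilon db^3)$. The algorithm has three components.

1) **Grouping by near-ties.** We compare only pairs that a current estimate scores almost equally. This produces groups whose *true* scores are almost equal, and votes across a group then replace repeated queries.

2) **Refining all scales in one pass.** The learner cannot see which instances are close to the boundary. One sweep nevertheless makes every group narrow relative to its own distance from the boundary, so the uncertainty halves with each sweep.

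3) **Cutting without labels.** After $O(b)$ sweeps the pool is cut at any prescribed rank. Labels are needed only to find the rank at which the sign changes.

These gains have a price. We need a polynomially larger unlabeled pool, and our comparison bound is below $m/\beta^2$ only when $\epsilon\lesssim1/(db^3)$. When independent repetitions are available, the method of Kane et al. has better dependence on $d$ and $b$. A parameter such as $b$ is unavoidable: without one, $\Omega(1/\epsilon)$ queries are needed even for noiseless halfspaces in $\mathbb R^3$ [Kane et al., 2017].

**Roadmap.** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 gives the algorithm and its guarantees, and Section 5 concludes. The appendix contains the proofs.

## 2 Related Works

**Learning with Massart noise.** The inequality $\mathbb E[a\,f(y)]\ge2\beta|f(y)|$, for a noisy sign $a$ of $f(y)$, is standard in this area [Diakonikolas et al., 2019; Chen et al., 2020]. We combine it with the update and determinant potential of the second-order Perceptron [Cesa-Bianchi et al., 2005]. Kontonis et al. [2024] handle persistent noise with $\mathrm{polylog}(1/\epsilon)$ queries. Their queries concern statistics of whole sets, and their error is the noise rate plus $\epsilon$.

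**Learning with comparisons.** Xu et al. [2017] rank by comparisons and then search with labels, a plan we also follow. Kane et al. [2017] obtain logarithmic dependence on the margin through a volume argument, which our determinant bound parallels. The noise-tolerant extension by Hopkins et al. [2020] has a running-time exponent of $\tilde O(\nu^{-5})$. Sorting with unreliable answers on close elements was studied by Ajtai et al. [2016].

**Learning from the crowd.** The later version of Zeng and Shen [2022] treats general threshold functions. It still relies on repetition and uses $\tilde O(d/\epsilon)$ comparisons. We know of no earlier efficient algorithm with $\mathrm{polylog}(1/\epsilon)$ queries under the assumptions below.

## 3 Preliminaries

Let $f(x)=w^*\cdot x$ with $w^*\in\mathbb R^d$ and $\|w^*\|=1$. The target is $h^*(x)=+1$ if $f(x)\ge t^*$, and $h^*(x)=-1$ otherwise. The learner draws a pool of $N$ instances from an unknown distribution $\mathcal D$ and may query only these. Different draws count as different instances.

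The oracle $\mathcal O_L$ reports a noisy $h^*(x)$. The oracle $\mathcal O_C$ reports a noisy $\mathrm{sign}(f(x)-f(x'))$, with either answer correct on a tie. Given $\epsilon,\delta\in(0,\frac12)$, the goal is $\mathrm{err}(h):=\Pr_{\mathcal D}[h\ne h^*]\le\epsilon$ with probability $1-\delta$.

**Assumption 1.** The learner knows $\gamma\in(0,1]$ such that
$$\Pr_{\mathcal D}\big[\|x\|>1\ \text{ or }\ |f(x)-t^*|<\gamma\big]\le\epsilon/400 .$$
We write $b=\log_2(16/\gamma)$.

After rescaling, every distribution with no mass on the boundary satisfies this for some $\gamma$. Exponentially small margins give polynomial $b$. Isotropic log-concave distributions have $b=O(\log(d/\epsilon))$.

Call an instance *fresh* if it has not appeared in any query.

**Assumption 2.** Given the pool and the past, a query involving only fresh instances is answered correctly with probability at least $\frac12+\alpha$ by $\mathcal O_L$, and at least $\frac12+\beta$ by $\mathcal O_C$. The learner knows $\alpha,\beta\in(0,\frac12]$. All other queries may be answered arbitrarily.

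Zeng and Shen require these probabilities for every query.

**Conventions.** We write $\|v\|_A=\sqrt{v^\top Av}$ and $\mathrm{osc}(P)=\max_Pf-\min_Pf$. The letter $C$ denotes sufficiently large absolute constants. The confidence parameter $\ell\ge1$ is set in Theorem 2, and in our bounds $\tilde O$ hides powers of $\ell$.

Let $Q$ bound the total number of instances ever shown to the oracles. Our query bounds hold on every run and depend on neither $N$ nor $Q$, so $Q$ can be fixed in advance. A set with at least $Q$ members then always contains enough fresh instances for the next operation.

### 3.1 A natural approach and its limitation

Without repetition, it is natural to vote across different instances.

**Proposition 1.** *Under Assumption 2, the following operations are available on sets of at least $Q$ instances.*

- *$\mathsf{Poll}(P)$ uses $O(\ell/\alpha^2)$ labels. With probability at least $1-e^{-\ell}$, it returns the true label of some member of $P$.*
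- *$\mathsf{Duel}(P,P')$, for disjoint sets, uses $O(\ell/\beta^2)$ comparisons and declares $P\preceq P'$ or $P'\preceq P$. Here $P\preceq P'$ means $\min_Pf\le\max_{P'}f$. The declaration is true with probability at least $1-e^{-\ell}$.*
- *$\mathsf{Probe}(G,x,x')$, for a set $G$ of fresh instances and distinct $x,x'\in G$, uses one comparison. It returns $g\in\mathrm{conv}(G-G)$ such that, with $q=2\beta$,*
$$\mathbb E[f(g)\mid\text{past}]\ge q\,|f(x-x')|.\tag{1}$$

Polls and duels are precise on sets whose scores are almost constant. Grouping by Euclidean distance gives such sets, but it needs a pool exponential in $d$. We build them with probes instead.

## 4 Main Algorithm and Performance Guarantee

**Theorem 2 (Main result).** *Under Assumptions 1 and 2, there is an algorithm that uses each instance in at most one query and, with probability at least $1-\delta$, returns a halfspace $h$ with $\mathrm{err}(h)\le\epsilon$. It can be run with either of the following budgets.*

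*(i) $O\big(\alpha^{-2}\log\frac1{\epsilon\delta}\big)$ labels and $\tilde O\big(\beta^{-2}d^2b^3\log\frac1{\epsilon\delta}\big)$ comparisons, where $\ell=C\log\big(\frac{db}{\delta}\log\frac1{\epsilon\delta}\big)$.*

*(ii) $\tilde O(\alpha^{-2}b)$ labels and $\tilde O(\beta^{-2}d^2b^3)$ comparisons, where $\ell=C\log\frac{db}\delta$.*

*The pool size is $\mathrm{poly}(d,b,\frac1\alpha,\frac1\beta,\frac1\epsilon,\log\frac1\delta)$. The running time is polynomial in these quantities and in the bit length of the instances.*

For $\alpha\le\frac14$, the label bound in (i) is the familiar cost of locating a noisy threshold on a line, where comparisons reveal nothing about the threshold.

The method also tolerates a mistaken consensus. In the *perceived-score model*, each instance has a score $\tilde f(x)$. Given the pool, these scores are independent and $\Pr[\tilde f(x)=f(x)]\ge1-\eta$, for a known $\eta<\frac12$. A distorted score may take any value.

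Queries may be repeated in this model. Each answer agrees with $\tilde f$ with conditional probability at least $\frac12+\alpha$ for labels and $\frac12+\beta$ for comparisons. Answers do not depend on the perceived scores of instances not yet shown. The model of Zeng and Shen is the case $\eta=0$.

**Theorem 3.** *Under Assumption 1, in the perceived-score model, a halfspace of error at most $\epsilon$ can be learned with probability at least $1-\delta$. The resource bounds are those of Theorem 2 multiplied by $\mathrm{poly}\big(\frac1{1-2\eta}\big)$.*

### 4.1 Analysis of Slice

Fix a center $t\in\mathbb R$ and a scale $\tau\ge\gamma/4$, and put
$$u(x)=|f(x)-t|+\tau .$$
The learner knows $\tau$ but not $t$. A list is *graded* if $u(x')\le2u(x)$ whenever $x'$ precedes $x$. A set $P$ is *$\theta$-thin* if $\mathrm{osc}(P)\le\theta\min_Pu$.

> **Algorithm 1: Slice**
>
> **Input:** a list in the unit ball with first item $x_0$; parameters $\tau$, $\theta\le\frac12$, $q\le1$ and $n_0$; a probing rule.
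>
> Set $H=Cd\ln\frac d{\theta\gamma}$. Let $r$ and $\rho$ be the largest powers of two not exceeding $\theta/(9\sqrt H)$ and $q/(10\sqrt{H\ell})$, respectively. Set $A=\tau^2I$ and $S=0$.
>
> While the list is nonempty:
>
> 1. Set $w=A^{-1}S$. Let $F$ be the longest prefix on which $\|x-x_0\|_{A^{-1}}\le1$ and $|w\cdot(x-x_0)|\le1$. Partition $F$ into *slabs* by the value of $\lfloor w\cdot(x-x_0)/(\rho r)\rfloor$. A slab is *large* if it has at least $n_0$ items.
> 2. **Probe step.** Suppose a large slab $G$ has $A^{-1}$-diameter greater than $r$, attained by $x,x'$. Let $z=\omega(x-x')$, where $\omega$ is the power of two giving $\rho/2<\|z\|_{A^{-1}}\le\rho$. Obtain $g\in\mathrm{conv}(G-G)$ from the rule, which may delete items from the list. Add $\omega g$ to $S$ and $zz^\top$ to $A$.
> 3. **Expansion step.** If there is no such slab, output the large slabs and remove $F$ from the list. If a first item $x$ remains, add $(x-x_0)(x-x_0)^\top$ to $A$.

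**Lemma 4.** *Slice always halts after $O(H^2\ell/q^2)$ probe steps and at most $H+1$ expansion steps. The expansion steps remove $O(H^2\sqrt\ell/(q\theta))$ slabs in total.*

**Lemma 5.** *Suppose the input list is graded. If the rule satisfies (1), then all output slabs are $\theta$-thin with probability at least $1-e^{-\ell}$. They are also $\theta$-thin on any run in which every probe satisfies*
$$f(g)\ge q\,|f(x-x')|-\frac{\rho r}{H}\big(u(x)+u(x')\big).\tag{2}$$

The number of slabs grows with $1/q$, so sorting them directly would cost order $\beta^{-3}$. A second run of Slice, driven by duels, merges them.

**Lemma 6.** *Let $\theta=1/(C\log^2(db\ell))$. A graded list can be divided into $\tilde O(d^2b^2)$ blocks of at least $Q$ instances each, after discarding at most $\mathrm{poly}(d,b,\ell,1/q)\,Q$ instances. This takes $\tilde O(d^2b^2/q^2)$ calls to $\mathsf{Probe}$ and $\tilde O(d^2b^2)$ duels. All blocks are $\theta$-thin unless a duel fails or the exceptional event of Lemma 5 occurs.*

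### 4.2 Analysis of Cut

> **Algorithm 2: Cut$(W,k)$**
>
> List $W$ arbitrarily. Call its first $k$ items the *lower part* and the others the *upper part*. Set $\tau=16$.
>
> While $\tau>\gamma/4$:
>
> 1. Apply Lemma 6 to the upper part, and to the lower part in reverse order.
> 2. Arrange all the blocks with Batcher's sorting network, using one duel per comparator. Concatenate them into the new list.
> 3. If $k'$ members of the old lower part survived Step 1, make the first $k'$ items the new lower part and the rest the new upper part. Halve $\tau$.
>
> Return the lower part $W^-$ and the upper part $W^+$.

**Lemma 7.** *Cut makes $\tilde O(d^2b^3/q^2)$ calls to $\mathsf{Probe}$ and $\tilde O(d^2b^3)$ duels. For some $E=\mathrm{poly}(d,b,\ell,1/q)\,Q$ with $E\ge Q$, it always gives $|W^-|\ge k-E$ and $|W^+|\ge|W|-k-E$. Unless a duel or a run of Slice fails,*
$$\max_{W^-}f\le\min_{W^+}f+\gamma/2.\tag{3}$$

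### 4.3 Analysis of the label search

> **Algorithm 3: Learning with one query per instance**
>
> Draw $N=\lceil\frac C\epsilon(E+d\log\frac1\epsilon+\log\frac1\delta)\rceil$ instances. Let $U$ consist of those of norm at most 1. Set $n=|U|$ and $s=\lfloor\epsilon N/100\rfloor$.
>
> Define $\mathsf{Test}(k)$ as follows. Compute $(W^-,W^+)=\mathrm{Cut}(U,k)$ and $(V^-,V^+)=\mathrm{Cut}(W^+,s)$. Return $\mathsf{Poll}(V^-)$, run with 5 in place of $\ell$.
>
> **Phase 1.** For $i=0,1,2$, run noisy binary search (Lemma 9) with $\mathsf{Test}$ on the grid $\{0\le k\le n-2s:\ k\equiv6si\pmod{18s}\}$. Record the last grid point judged negative, or 0 if there is none. Let $\hat k$ be the median of the three results.
>
> **Phase 2.** Label the upper part of $\mathrm{Cut}(U,\hat k+22s)$ positive and the lower part of $\mathrm{Cut}(U,\hat k-22s)$ negative. Skip a call whose rank lies outside $[0,n]$.
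>
> **Phase 3.** By linear programming, minimize $\sum_x\max\{0,1-\hat y(x)(w\cdot x-t)\}$ over $(w,t)$, where $\hat y$ denotes the assigned labels. Return the resulting halfspace.

Call an instance *exceptional* if it lies in the event of Assumption 1.

**Lemma 8.** *Suppose the pool has at most $s$ exceptional instances. Outside an event of probability $\delta/4$, either some cut violates (3), or Phase 2 assigns only correct labels and leaves at most $45s$ members of $U$ unlabeled.*

### 4.4 Proof sketch of Theorem 2

Algorithm 3 makes $O(\log\frac1{\epsilon\delta})$ cuts and constant-confidence polls. By Lemma 8 it labels all but a small multiple of $\epsilon N$ instances, and VC theory gives part (i). For part (ii) we run Cut once and position the split in Step 3 by polling the blocks. Appendix E gives the details.

## 5 Conclusion and Future Works

One noisy answer per instance suffices to learn a halfspace efficiently, with a number of queries logarithmic in $1/\epsilon$ and quadratic in $1/\alpha$ and $1/\beta$. We do not know whether an efficient algorithm can reduce $d^2$ to $d$. Another question is whether Theorem 3 holds for all $\eta<\frac12$ when the answers about a distorted instance need not be consistent with any score.

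## A Proof of Proposition 1

$\mathsf{Poll}$ takes the majority label of $k\ge\ell/(2\alpha^2)$ fresh members. It can fail only if all members of $P$ have the same label. In that case the Azuma–Hoeffding inequality bounds the failure probability by $e^{-2\alpha^2k}$.

$\mathsf{Duel}$ takes the majority over $k\ge\ell/(2\beta^2)$ disjoint fresh pairs in $P\times P'$. If one of the two declarations is false, then every pair is strictly ordered the other way, and the same argument applies.

$\mathsf{Probe}$ compares $x$ with $x'$, receives $a\in\{\pm1\}$, and returns $g=a(x-x')$. Assumption 2 gives (1). ∎

## B Analysis of Slice

### B.1 Proof of Lemma 4

Put $\Phi=S^\top A^{-1}S\ge0$ and $\Delta=\ln\det(A/\tau^2)$. Both start at zero.

In a probe step, $\omega\le\rho/r$. Since $g\in\mathrm{conv}(G-G)$ and $x,x'$ attain the diameter of $G$,
$$\|\omega g\|_{A^{-1}}\le\rho,\qquad|w\cdot\omega g|\le\omega\rho r\le\rho^2.\tag{4}$$
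Enlarging $A$ cannot increase $\Phi$. Hence $\Phi$ grows by at most $2\,w\cdot\omega g+\|\omega g\|_{A^{-1}}^2\le3\rho^2$. Meanwhile $\Delta$ grows by at least $\ln(1+\rho^2/4)\ge\rho^2/5$.

Suppose an expansion step adds $yy^\top$. If $\|y\|_{A^{-1}}>1$, then $\Delta$ grows by at least $\ln2$. Otherwise $|w\cdot y|>1$ by the maximality of $F$. The Sherman–Morrison formula then shows that $\Phi$ falls by
$$\frac{(w\cdot y)^2}{1+\|y\|_{A^{-1}}^2}>\frac12 .$$

After $T$ probe steps and $T'$ such additions, we therefore have
$$T\rho^2\le5\Delta,\qquad T'\le\Delta/\ln2+6T\rho^2\le32\Delta .$$
All differences have Euclidean norm at most 2, so $A\preceq(\tau^2+4T'+4T\rho^2/r^2)I$. It follows that
$$\Delta\le d\ln\big(1+148\Delta/(r\tau)^2\big).$$
Since $r\tau\ge\theta\gamma/(72\sqrt H)$, this gives $\Delta=O(d\ln\frac{dH}{\theta\gamma})$ with an absolute constant. Thus $\Delta\le H/32$ once the constant in $H$ is large enough. At all times, then,
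$$T\le H/\rho^2,\qquad T'\le H,\qquad\Phi\le3H.\tag{5}$$
Each expansion step removes at most $2+2/(\rho r)$ slabs. Substituting $\rho$ and $r$ finishes the proof. ∎

### B.2 Proof of Lemma 5

Define
$$\sigma^2=u(x_0)^2+\sum_yf(y)^2,$$
where the sum runs over the additions $yy^\top$ made so far in expansion steps. This quantity never decreases. Let $\sigma_i$ be the value of $\sigma$ at the $i$-th probe step. It is determined before that probe is answered.

We claim that at all times
$$\sum_if(z_i)^2\le3\sigma^2.\tag{6}$$
Since $\tau\le u(x_0)$, inequality (6) implies $\|w^*\|_A\le2\sigma$.

A first violation of (6) can occur only at a probe step, say the $T$-th. For $i\le T$, Cauchy–Schwarz and (4) give
$$|f(z_i)|\le2\rho\sigma_i,\qquad|f(\omega_ig_i)|\le2\rho\sigma_i.\tag{7}$$
We show that just after step $T$,
$$q\sum_{i\le T}|f(z_i)|\le f(S)+8\sigma_T\sqrt{H\ell}.\tag{8}$$

*Under (1).* Let
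$$\xi_i=\frac{\mathbb E[f(\omega_ig_i)\mid\text{past}]-f(\omega_ig_i)}{\sigma_i},$$
and set $\xi_i=0$ after termination or after the first violation. These are martingale differences. By (5) and (7), there are at most $H/\rho^2$ of them, each confined to a conditional range of length $4\rho$.

By the maximal Azuma–Hoeffding inequality, all partial sums have absolute value at most $4\sqrt{H\ell}$, except with probability $2e^{-2\ell}\le e^{-\ell}$. Because the $\sigma_i$ are nondecreasing, summation by parts gives $\sum_{i\le T}\sigma_i\xi_i\le8\sigma_T\sqrt{H\ell}$. Together with (1), this proves (8).

*Under (2).* At probe step $i\le T$, every $x\in F$ satisfies $u(x)\le u(x_0)+\|w^*\|_A\le3\sigma_i$. Multiply (2) by $\omega_i$ and sum. The error terms total at most
$$\frac H{\rho^2}\cdot\frac\rho r\cdot\frac{\rho r}H\cdot6\sigma_T=6\sigma_T ,$$
which again proves (8).

Just after step $T$, we have $\|w^*\|_A\le2\sigma_T\sqrt{1+\rho^2}\le3\sigma_T$. By (5),
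$$f(S)\le\|w^*\|_A\sqrt\Phi\le6\sigma_T\sqrt H .$$
Combining this with (7) and (8),
$$\sum_{i\le T}f(z_i)^2\le2\rho\sigma_T\cdot\frac{14\sigma_T\sqrt{H\ell}}q\le2.8\,\sigma_T^2 .$$
This contradicts the violation, so (6) holds throughout.

Now let $x$ belong to a slab $P$ at the moment $P$ is output. The item $x_0$, and every item used in an earlier addition, precedes or equals $x$ in the input list. Since the list is graded, $u(x_0)\le2u(x)$, and each added $y$ has $|f(y)|\le4u(x)$. Hence $\sigma^2\le20Hu(x)^2$, and
$$\mathrm{osc}(P)\le r\|w^*\|_A\le2r\sigma\le9r\sqrt H\,u(x)\le\theta u(x).\qquad∎$$

### B.3 Proof of Lemma 6

Let $H_2,r_2,\rho_2$ be the parameters of Slice for $\theta_2=\theta/10$ and $q=1$. Put $\theta_1=\rho_2r_2/(2H_2)$. Then $\theta_1\le\theta_2$ and $1/\theta_1=\mathrm{poly}(d,b,\ell)$.

*First run.* Drop the instances that are not fresh. Run Slice with $\theta_1$, $n_0=Q$ and $\mathsf{Probe}$, deleting instances as they are shown. Call its outputs *cells*. They are $\theta_1$-thin by Lemma 5. We lose at most $Q$ shown instances, and fewer than $Q$ for each small slab removed.

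*Second run.* Choose one representative from each cell. In their original order, the representatives form a graded list. Run Slice on it with $\theta_2$, $q=1$ and $n_0=1$, deleting nothing in probe steps.

To probe $x,x'$, duel their cells and let $g$ be the representative declared higher minus the other. A correct duel gives $f(g)\ge-\theta_1(u(x)+u(x'))$. Therefore
$$f(g)\ge|f(x-x')|-2\theta_1\big(u(x)+u(x')\big),$$
which is (2). So the output slabs of representatives are $\theta_2$-thin.

A *block* is the union of the cells represented in one output slab. Let $u_0$ be the least value of $u$ among its representatives. Every representative has $u\le2u_0$, and every member of the block has $u\ge u_0/2$. The oscillation of the block is at most $(\theta_2+4\theta_1)u_0\le\theta u_0/2$, so the block is $\theta$-thin.

Both runs have $H=\tilde O(db)$. Lemma 4 now gives all the stated counts. ∎

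## C Analysis of Cut

**Proof of Lemma 7.** For a center $t$ and a scale $\tau$, define
$$\psi(x)=\mathrm{sign}(f(x)-t)\,\ln\big(1+|f(x)-t|/\tau\big).$$
Then $u=\tau e^{|\psi|}$, and $\psi$ is an increasing function of $f$ with derivative $1/u$. Call a split list *$(t,\tau)$-good* if:

- (a) $\psi(x)\le\psi(x')+\frac12$ whenever $x$ precedes $x'$;
- (b) $\psi\le\frac12$ on the lower part and $\psi\ge-\frac12$ on the upper part.

Since $e^{1/2}<2$, condition (b) gives
$$f\le t+\tau\ \text{ on the lower part},\qquad f\ge t-\tau\ \text{ on the upper part}.\tag{9}$$

The initial list is $(t,16)$-good for every $|t|\le2$, because then $|\psi|\le\frac14$. We show that one iteration turns a $(t,\tau)$-good list into a $(t',\tau/2)$-good list for some $t'$.

*Both inputs in Step 1 are graded.* If $x'$ precedes $x$ in the upper part, then $-\frac12\le\psi(x')\le\psi(x)+\frac12$. Hence $|\psi(x')|\le|\psi(x)|+\frac12$, and so $u(x')\le2u(x)$. The reversed lower part is symmetric. By Lemma 6, all blocks are $\theta$-thin.

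*The new order satisfies (a).* Take any $t'$ with $|t'-t|\le\tau$, and define $u',\psi'$ from $(t',\tau/2)$. Then $u\le4u'$, so a block containing $x$ has oscillation at most $4\theta u'(x)$. Throughout its range of scores, $u'$ is therefore at least $u'(x)/2$. It follows that $\psi'$ varies by at most $8\theta$ on the block.

Give a block $B$ the value $\min_B\psi'$. After a correct duel, the two outputs of a comparator are within $8\theta$ of the minimum and the maximum of its inputs, respectively. Minimum and maximum are 1-Lipschitz in the sup norm. By induction over the $D$ layers of the network, the $j$-th output value is within $8\theta D$ of the $j$-th smallest value.

Thus, whenever the block of $x$ is not later than the block of $x'$,
$$\psi'(x)\le\psi'(x')+8\theta(2D+1)\le\psi'(x')+\tfrac12.\tag{10}$$
The last inequality holds because $D=O(\log^2(db\ell/\theta))$ and the constant in $\theta$ is large.

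*The new split satisfies (b).* Let $f_{(j)}$ be the $j$-th smallest surviving score, with the values $-\infty$ and $+\infty$ beyond the two ends. By (9), $f_{(k')}\le t+\tau$ and $f_{(k'+1)}\ge t-\tau$. So we may choose
$$t'\in[f_{(k')},f_{(k'+1)}]\cap[t-\tau,t+\tau].$$
At least $k'$ survivors have $\psi'\le0$. If $x$ is among the first $k'$ items, one of these survivors lies at or after $x$, and (10) gives $\psi'(x)\le\frac12$. The upper part is symmetric.

The loop ends with $\tau\le\gamma/4$, so (9) gives (3). There are $O(b)$ iterations, and the size of each part changes only through the discards in Step 1. The counts follow from Lemma 6 and the size of the network. ∎

## D Analysis of the Label Search

**Proof of Lemma 8.** The choice of $N$ ensures $s\ge4E$. Hence both cuts in $\mathsf{Test}$ are defined, and $|V^-|\ge s-E\ge Q$.

Let $k^*$ be the number of negatives in $U$. For a cut of any subset of $U$ that satisfies (3),
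$$|W^-|>k^*+s\ \Rightarrow\ W^+\text{ is all positive},\qquad|W^+|>n-k^*+s\ \Rightarrow\ W^-\text{ is all negative}.\tag{11}$$
Indeed, in the first case $W^-$ contains a non-exceptional positive, whose score is at least $t^*+\gamma$. The second case is symmetric.

Consider $\mathsf{Test}(k)$ when its cuts satisfy (3).

- If $k\ge k^*+3s$, then $|W^-|\ge k-E>k^*+s$. So $V^-\subseteq W^+$ is all positive.
- If $k\le k^*-3s$, then $|V^+|\ge n-k-s-2E>n-k^*+s$. So $V^-$ is all negative.

Whenever $|k-k^*|\ge3s$, the test therefore returns $\mathrm{sign}(k-k^*)$ with conditional probability at least $1-e^{-5}>0.99$. For the analysis, treat every test after a violation of (3) as correct.

At most one multiple of $6s$ is at distance less than $3s$ from $k^*$. So at least two of the three grids contain no such point. By Lemma 9, except with probability $\delta/4$, the searches on these two grids return their last grid point below $k^*$, or 0 if there is none. Both results are within $20s$ of $k^*$, and hence so is the median $\hat k$.

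Thus $\hat k+22s\ge k^*+2s$ and $\hat k-22s\le k^*-2s$. By (11), all labels assigned in Phase 2 are correct. At most $44s+2E\le45s$ members of $U$ remain unlabeled. ∎

## E Proof of Theorem 2

By a Chernoff bound, the pool has at most $s$ exceptional instances, except with probability $\delta/4$. Assume this.

**Part (i).** Algorithm 3 makes $O(\log\frac1{\epsilon\delta})$ cuts and polls. Each poll costs $O(\alpha^{-2})$ labels. By Proposition 1 and Lemma 7, each cut costs $\tilde O(\beta^{-2}d^2b^3)$ comparisons.

There are $\mathrm{poly}(d,b,\ell)\log\frac1{\epsilon\delta}$ duels and runs of Slice. By the choice of $\ell$, none fails except with probability $\delta/4$. Lemma 8 then applies.

**Part (ii).** Replace Phases 1 and 2 by one run of $\mathrm{Cut}(U,0)$, with the split in Step 3 chosen as follows. Let $B_1,\dots,B_K$ be the blocks in order, and regard two sentinels $B_0$ and $B_{K+1}$ as polled negative and positive. Bisection with $O(\log K)$ polls finds $j$ such that $B_j$ was polled negative and $B_{j+1}$ positive. Split the list after $B_j$. At the end, label the lower part negative and the upper part positive.

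In the analysis we may assume $|t^*|\le2$, since clipping $t^*$ changes neither the labels nor the exceptional instances in the unit ball. Follow Appendix C with $t=t'=t^*$ throughout.

If the polls are correct and $j\ge1$, then $B_j$ contains an instance with $\psi'<0$. So (10) gives (b) on the lower part. The upper part is symmetric. By (9), every assigned label of a non-exceptional instance is correct, and at most $2E\le s$ members of $U$ are unlabeled.

This variant uses one cut and $\tilde O(b)$ polls. Its failure probability is at most $\mathrm{poly}(d,b,\ell)e^{-\ell}\le\delta/4$.

**Generalization.** In both variants, $(w^*,t^*)/\gamma$ has hinge loss 0 on each labeled non-exceptional instance. Its loss is at most 2 on each labeled exceptional one. Hence the minimizer in Phase 3 contradicts at most $2s$ assigned labels.

The minimizer therefore misclassifies at most $45s+s+2s<\epsilon N/2$ pool instances. By Fact 11, its error is at most $\epsilon$, except with probability $\delta/4$. The failure probabilities sum to at most $\delta$.

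Every query involves only fresh instances. All weights in Slice are powers of two of polynomial bit length, so $A$ and $S$ have polynomial bit length. All steps can thus be carried out exactly in polynomial time. ∎

## F Proof of Theorem 3

Put $\kappa=1-2\eta$. The proof of Theorem 2 uses the oracles only through Proposition 1. It suffices to implement its three operations with $1/q=\mathrm{poly}(1/\kappa)$, using $\mathrm{poly}(\ell/\kappa)/\alpha^2$ labels per poll and $\mathrm{poly}(\ell/\kappa)/\beta^2$ comparisons per duel or probe.

Majority votes recover perceived labels and comparisons. In particular, a sorting network orders $k$ instances by $\tilde f$ with failure probability $p$, using $O(\beta^{-2}k\log^2k\log\frac kp)$ comparisons.

**Poll and Duel.** Take an odd number $k\ge C\ell/\kappa^2$ of fresh members from each set. By Hoeffding's inequality, each sample has an undistorted majority, except with probability $e^{-\ell}/4$.

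The majority perceived label is then the true label of some member, which implements $\mathsf{Poll}$. Also, the median perceived score of the sample from $P$ lies in $[\min_Pf,\max_Pf]$. Sorting both samples and comparing their medians implements $\mathsf{Duel}$.

**Probe.** Take fresh $x_1,\dots,x_k\in G$, including $x$ and $x'$, where $k$ is the least even integer above $C\kappa^{-2}\log(2/\kappa)$. Sort them by $\tilde f$ with failure probability at most $\kappa/32$. Let $a_i=+1$ on the upper half and $a_i=-1$ on the lower half. Return
$$g=\frac2k\sum_ia_ix_i\in\mathrm{conv}(G-G).$$

Since $\sum_ia_i=0$,
$$\sum_ia_if(x_i)=\int Z_v\,dv,\qquad\text{where }Z_v=\sum_{i\in I_v}a_i\ \text{ and }\ I_v=\{i:f(x_i)>v\}.$$
The integral runs from the least to the greatest of the $f(x_i)$. We show that $\mathbb EZ_v\ge\kappa/8$ for each $v$ strictly between them. This gives (1) with $q=\kappa/(4k)$.

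Choose independent signs $\chi_i$ of mean $\kappa$, coupled so that $\chi_i=1$ implies that $x_i$ is undistorted. Let $X$ be their sum over the smaller of $I_v$ and its complement, and let $j\in[1,k/2]$ be the size of that set. Let $Y$ be their sum over the other set.

If the sort is correct, then either every undistorted member of $I_v$ has $a_i=+1$, or every undistorted member of its complement has $a_i=-1$. Otherwise an undistorted pair would be inverted. Hence $Z_v\ge\min(X,Y)$.

Put $c=\kappa k/4$. Hoeffding's inequality gives $\Pr[Y<c]\le e^{-\kappa^2k/16}\le\kappa/32$. So $Z_v\ge\min(X,c)$ outside an event of probability $\kappa/16$, and $Z_v\ge\min(X,c)-2j$ always.

Finally, $\min(X,c)\ge X-X^2/(4c)$ and $\mathbb EX^2\le j+\kappa^2j^2$. Using $\kappa^2k\ge4$ and $j\le k/2$, we obtain
$$\mathbb EZ_v\ge\kappa j-\frac{j+\kappa^2j^2}{\kappa k}-\frac{\kappa j}8\ge\frac{\kappa j}8\ge\frac\kappa8.\qquad∎$$

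## G Useful Lemmas

**Lemma 9** (after Feige et al. [1994]). *Let $j^*\in\{0,\dots,J\}$. Suppose each question "is $j\le j^*$?" is answered correctly with conditional probability at least $0.99$. Then $O(\log(2J/p))$ questions find $j^*$ with probability at least $1-p$.*

*Proof.* Extend each leaf of a balanced search tree by an infinite path, and start at the root. At a non-root node, use at most two questions to check whether $j^*$ lies in the node's interval. If the check fails, move to the parent. Otherwise, and always at the root, move to a child, chosen by one more question if there are two children.

Each step moves toward the far end of the correct path with conditional probability at least $0.97$. By Azuma–Hoeffding, after $C\log(2J/p)$ steps the net progress exceeds the depth of the original tree, except with probability $p$. The walk is then on the correct path. ∎

**Fact 10** [Batcher, 1968]. *There is an explicit sorting network on $K$ wires with depth $O(\log^2K)$ and $O(K\log^2K)$ comparators.*

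**Fact 11** [Blumer et al., 1989]. *Let $N\ge\frac C\epsilon(d\log\frac1\epsilon+\log\frac1\delta)$. With probability at least $1-\delta/4$, every halfspace in $\mathbb R^d$ with error greater than $\epsilon$ misclassifies more than $\epsilon N/2$ of $N$ independent instances.*
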